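\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A short proof of the equivalence between the \emph{energy shaping} and the \emph{Lyapunov constraint based} methods for simple functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we consider underactuated systems with a simple (kinetic plus potential) Hamiltonian, whose actuators span a subbundle of the cotangent bundle. Grillo, Salomone and Zuccalli proved that, for such systems, Chang's version of the energy shaping method and the Lyapunov constraint based method with simple Lyapunov functions produce the same control laws. We give a short and self-contained proof. If a feedback makes a simple function non-increasing, Hadamard's lemma, applied to one Poisson bracket, gives a second feedback that conserves it. The second feedback does the energy shaping, and the difference of the two is the damping. This replaces the tensorial construction of the gyroscopic force, and gives a formula for the shaping feedback that needs neither coordinates nor a connection.
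\end{abstract}

\section{Introduction}

The \emph{energy shaping method} stabilizes an underactuated mechanical system by turning it, through feedback, into another mechanical system whose energy is a Lyapunov function. It has a Lagrangian form \cite{blm} and a Hamiltonian one \cite{osgb}, which are equivalent \cite{cblmw}. We use the second, also called the \emph{controlled Hamiltonians (CH) method}. The new energy must solve some partial differential equations, the \emph{matching conditions}, in which a gyroscopic force appears as a further unknown. For \emph{simple} functions, Chang \cite{chang1,chang2} eliminated that unknown by a lemma on tensors with three indices \cite[Lemma 4]{chang2}. See also \cite{cop} on the number of equations that remain.

The \emph{Lyapunov constraint based (LCB) method} \cite{g,gmn} has a different starting point: one prescribes the rate at which a function must decrease, and looks for a feedback that enforces this rate. Grillo, Salomone and Zuccalli \cite{gsz} proved that, for simple functions and any number of actuators, the two methods lead to the same equations and the same control laws. They also proved that these laws include every feedback with a simple Lyapunov function. Their proof splits $TT^{\ast}Q$ and $T^{\ast}T^{\ast}Q$ by a connection, characterizes the solutions of the Lyapunov constraint through their orthogonal components, and compares those components with a gyroscopic tensor. The properties of that tensor rest on Chang's result and on a refinement of it, stated in \cite{gsz} without proof.

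Our aim is to prove the same theorem without these steps. The idea is to construct the \emph{feedback} that conserves the new energy $\hat{H}$, and to read the gyroscopic force from it. Such a feedback has to satisfy only one scalar equation: its power must cancel the Poisson bracket of $\hat{H}$ with the Hamiltonian. The fundamental theorem of calculus solves this equation. The existence of the gyroscopic force thus becomes a consequence of the argument, and no tensor with three indices is needed to obtain it.

Two steps are taken from \cite{gsz}, and are proved again here: the parity argument of Lemma \ref{parity}, and the definition of the dissipative force as a difference. For one actuator, the solution of the Lyapunov constraint was written as a quotient in \cite{gmn}, and our Eq. \eqref{c} performs that division for any number of actuators. The integral that does so is the classical one of Hadamard's lemma (see \cite[Lemma 2.1]{milnor}), and factorizations of this kind are familiar in feedback passivation \cite{biw}. In related work, Donaire, Ortega and Romero \cite{dor} noted that direct Lyapunov designs are energy shaping designs if forces more general than the gyroscopic ones are admitted. What we add is the use of Hadamard's lemma in place of Chang's.

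\bigskip

The plan is the following. Section 2 introduces the power of a force. Sections 3 and 4 define the two methods by the equations that their data must solve. The proof occupies Sections \ref{kp} to \ref{me}. In \cite{gsz} the data of both methods are also written through explicit formulas, and the theorem is stated in those terms. In Section \ref{ep} we check by substitution that those formulas give the same sets of control laws.

Only elementary facts on Hamiltonian systems and connections are presupposed. No result of the papers cited above is used in the proofs.

\bigskip

\textbf{Basic notation.} All manifolds and maps are smooth, $Q$ is a finite dimensional manifold, and $\pi:T^{\ast}Q\rightarrow Q$ is its cotangent bundle, with canonical coordinates $(q^{i},p_{i})$. Repeated indices are summed. A \emph{force} is a map $y:T^{\ast}Q\rightarrow T^{\ast}Q$ with $\pi\circ y=\pi$. The \emph{vertical lift} $Y$ of a force $y$ and the \emph{fiber derivative} $\mathbb{F}G:T^{\ast}Q\rightarrow TQ$ of a function $G$ are given by
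\[
Y(\alpha)=\left.\frac{d}{ds}\right|_{0}\bigl(\alpha+s\,y(\alpha)\bigr),\qquad
\langle\beta,\mathbb{F}G(\alpha)\rangle=\left.\frac{d}{ds}\right|_{0}G(\alpha+s\beta).
\]
Each vertical vector field is the lift of exactly one force, so we work with forces throughout. A function or a force has \emph{degree $k$} if it is a homogeneous polynomial of degree $k$ (possibly zero) on each fiber. A function is \emph{simple} if it has the form $H=\mathfrak{H}+h\circ\pi$, where $\mathfrak{H}$ is a positive definite quadratic form on each fiber. In that case $\mathbb{F}H=\mathbb{F}\mathfrak{H}$ is a symmetric linear bundle isomorphism.

\section{Some preliminary definitions}

We fix for the whole paper a simple Hamiltonian $H=\mathfrak{H}+h\circ\pi$, a subbundle $W\subset T^{\ast}Q$ of actuated directions, and a zero $\alpha^{\bullet}$ of the Hamiltonian vector field $X_{H}$. Since $dH(\alpha^{\bullet})=0$, the point $\alpha^{\bullet}$ lies on the zero section.

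By a \emph{candidate} we mean a simple function $\hat{H}=\hat{\mathfrak{H}}+\hat{h}\circ\pi$ that vanishes at $\alpha^{\bullet}$ and is positive elsewhere. In particular, $d\hat{H}(\alpha^{\bullet})=0$. A candidate defines a scalar product
\[
(\alpha\,|\,\beta):=\langle\alpha,\mathbb{F}\hat{H}(\beta)\rangle
\]
on each fiber. Let $\hat{W}$ be the orthogonal complement of $W$, and $P$ the orthogonal projection onto $W$. Given $\alpha\in T^{\ast}Q$, we write
\[
\alpha=\gamma+\sigma,\qquad\gamma:=P\alpha\in W,\qquad\sigma\in\hat{W}.
\]

\begin{definition}
The \textbf{power} of a force $y$ is the function $\pw(y):\alpha\mapsto(y(\alpha)\,|\,\alpha)$. A \textbf{control law} is a force that takes values in $W$ and vanishes at $\alpha^{\bullet}$. The set of control laws with power $\nu$ is denoted by $\mathcal{C}(\nu)$.
\end{definition}

The power of a control law vanishes on $\hat{W}$. Also, since control laws form a vector space on which $\pw$ is linear,
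\begin{equation}
y+\mathcal{C}(\nu)=\mathcal{C}\bigl(\nu+\pw(y)\bigr)\qquad\text{for every control law }y.\label{shift}
\end{equation}
The derivative of $\hat{H}$ along the closed-loop field $X_{H}+Y$ is $f+\pw(y)$, where
\begin{equation}
f:=\{\hat{H},H\}=\frac{\partial\hat{H}}{\partial q^{i}}\frac{\partial H}{\partial p_{i}}-\frac{\partial H}{\partial q^{i}}\frac{\partial\hat{H}}{\partial p_{i}}.\label{f}
\end{equation}
As both functions are simple, $f=f_{1}+f_{3}$ with $f_{k}$ of degree $k$.

\section{Energy shaping method}

The global statement of this method uses a torsion-free connection on $Q$, which we fix. Differentiating a function $G$ on $T^{\ast}Q$ along parallel transport gives its \emph{base derivative}, the force with components
\[
(\mathbb{B}G)_{i}=\frac{\partial G}{\partial q^{i}}+\Gamma_{il}^{k}\,p_{k}\,\frac{\partial G}{\partial p_{l}}.
\]
Given a candidate $\hat{H}$, consider the force
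\[
F:=\mathbb{F}\hat{H}^{-1}\circ\mathbb{F}H\circ\mathbb{B}\hat{H}-\mathbb{B}H.
\]
If every direction were actuated, $-F$ would be the feedback that replaces the energy $H$ by $\hat{H}$. We only need three properties of $F$:
\begin{equation}
F=F_{0}+F_{2}\ \text{ with }F_{k}\text{ of degree }k,\qquad F(\alpha^{\bullet})=0,\qquad\pw(F)=f.\label{F}
\end{equation}
The first is read from the formula for $\mathbb{B}$. The second holds because $dH$ and $d\hat{H}$ vanish at $\alpha^{\bullet}$. For the third, note that
\[
\pw(F)=\langle\mathbb{B}\hat{H},\mathbb{F}H\rangle-\langle\mathbb{B}H,\mathbb{F}\hat{H}\rangle .
\]
The terms containing $\Gamma_{il}^{k}=\Gamma_{li}^{k}$ cancel, and \eqref{f} remains.

\emph{Chang's matching conditions}, kinetic and potential, ask that
\begin{equation}
\begin{aligned}
\langle\mathbb{B}\hat{\mathfrak{H}}(\sigma),\mathbb{F}\mathfrak{H}(\sigma)\rangle-\langle\mathbb{B}\mathfrak{H}(\sigma),\mathbb{F}\hat{\mathfrak{H}}(\sigma)\rangle&=0,\\
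\langle d\hat{h},\mathbb{F}\mathfrak{H}(\sigma)\rangle-\langle dh,\mathbb{F}\hat{\mathfrak{H}}(\sigma)\rangle&=0,
\end{aligned}
\qquad\forall\sigma\in\hat{W}.\label{chang}
\end{equation}
The left-hand sides are the parts of degree $3$ and $1$ of $\pw(F)$, that is, $f_{3}(\sigma)$ and $f_{1}(\sigma)$.

\begin{definition}\label{ch}
The \textbf{simple CH method} consists in choosing:
\begin{itemize}
\item a candidate $\hat{H}$ that solves \eqref{chang};
\item a gyroscopic force $z_{g}$ such that
\begin{equation}
z_{g}\text{ has degree }2,\qquad\pw(z_{g})=0,\qquad z_{g}-F\text{ takes values in }W;\label{gyro}
\end{equation}
\item a function $\mu\geq0$ and a dissipative force $z_{d}\in\mathcal{C}(-\mu)$.
\end{itemize}
Its output is $y:=z_{g}-F+z_{d}$.
\end{definition}

The last requirement in \eqref{gyro} is the system of matching conditions as it stands before $z_{g}$ is eliminated.

\section{The LCB method}

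\begin{definition}\label{lcb}
The \textbf{simple LCB method} consists in choosing a candidate $\hat{H}$, a function $\mu\geq0$ and a control law $y$ that satisfies the \textbf{Lyapunov constraint} $\langle d\hat{H},X_{H}+Y\rangle=-\mu$, that is,
\[
y\in\mathcal{C}(-\mu-f).
\]
Its output is $y$.
\end{definition}

\begin{remark}\label{max}
A simple function is a Lyapunov function for $X_{H}+Y$ and $\alpha^{\bullet}$ precisely when it is a candidate, $y(\alpha^{\bullet})=0$, and its derivative along $X_{H}+Y$ is non-positive. Calling that derivative $-\mu$, we see that the outputs of Definition \ref{lcb} are exactly the forces with values in $W$ whose closed loop has a simple Lyapunov function at $\alpha^{\bullet}$.
\end{remark}

\section{Comparison of the two methods}

\subsection{The \emph{kinetic} and \emph{potential} conditions}\label{kp}

\begin{lemma}\label{parity}
For a candidate $\hat{H}$, the following are equivalent: (a) $f\leq0$ on $\hat{W}$; (b) $f=0$ on $\hat{W}$; (c) $\hat{H}$ solves \eqref{chang}.
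\end{lemma}

\emph{Proof.} Assume (a) and let $\sigma\in\hat{W}$. The odd polynomial $f(t\sigma)=t\,f_{1}(\sigma)+t^{3}f_{3}(\sigma)$ is non-positive for all real $t$, so it is the zero polynomial. This is (c). Clearly (c) implies (b), and (b) implies (a).\ \ \ $\square$

\subsection{A conservative feedback}

Let $\grad f:=\mathbb{F}\hat{H}^{-1}\circ\mathbb{F}f$ be the gradient of $f$ along the fibers, and define the force
\begin{equation}
c(\alpha):=-P\int_{0}^{1}\grad f(\sigma+t\gamma)\,dt.\label{c}
\end{equation}
It is smooth on all of $T^{\ast}Q$ and takes values in $W$.

\begin{lemma}\label{division}
If $f=0$ on $\hat{W}$, then $\pw(c)=-f$, and $z_{g}:=F+c$ satisfies \eqref{gyro}.
\end{lemma}

\emph{Proof.} Since $P$ is self-adjoint and $P\alpha=\gamma$,
\[
(c(\alpha)\,|\,\alpha)=-\int_{0}^{1}\bigl(\grad f(\sigma+t\gamma)\,\big|\,\gamma\bigr)\,dt=f(\sigma)-f(\alpha)=-f(\alpha).
\]
Hence $\pw(z_{g})=0$ by \eqref{F}, and $z_{g}-F=c$ takes values in $W$. Now, $\grad f$ only has terms of degree $0$ and $2$, and $\sigma+t\gamma$ is linear in $\alpha$. So $z_{g}=z_{0}+z_{2}$, with $z_{k}$ of degree $k$. The linear part of the identity $\pw(z_{g})=0$ says that $(z_{0}\,|\,\alpha)=0$ for all $\alpha$. Therefore $z_{0}=0$.\ \ \ $\square$

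\subsection{Maximality and equivalence}\label{me}

\begin{theorem}\label{main}
Let $H$ be simple, $W\subset T^{\ast}Q$ a subbundle and $\alpha^{\bullet}$ a zero of $X_{H}$. For each candidate $\hat{H}$ and each $\mu\geq0$, the simple CH and LCB methods have the same outputs. A candidate gives an output, for some $\mu\geq0$, if and only if $\{\hat{H},H\}$ vanishes on $\hat{W}$, or equivalently, if and only if it solves \eqref{chang}.
\end{theorem}

\emph{Proof.} Let $z_{g}$ be any force satisfying \eqref{gyro}. It vanishes on the zero section, so by \eqref{F} the force $z_{g}-F$ is a control law with power $-f$. Then \eqref{shift} gives
\begin{equation}
z_{g}-F+\mathcal{C}(-\mu)=\mathcal{C}(-\mu-f).\label{key}
\end{equation}
Thus every output of the CH method is an output of the LCB method.

Conversely, let $y\in\mathcal{C}(-\mu-f)$. Its power vanishes on $\hat{W}$, so $f=-\mu\leq0$ there. By Lemma \ref{parity}, $f=0$ on $\hat{W}$ and $\hat{H}$ solves \eqref{chang}. By Lemma \ref{division}, some $z_{g}$ satisfies \eqref{gyro}. Now \eqref{key} shows that $y$ is an output of the CH method.

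We have just seen that an output can exist only if $f=0$ on $\hat{W}$. When this holds, $c$ is an output with $\mu=0$: take $z_{g}=F+c$ and $z_{d}=0$.\ \ \ $\square$

\bigskip

By Remark \ref{max}, the theorem contains the maximality statement of \cite{gsz}: every feedback with values in $W$ that has a simple Lyapunov function at $\alpha^{\bullet}$ comes from energy shaping. More precisely, it is the sum of a dissipative force and the conservative feedback \eqref{c}, whose definition involves no coordinates and no connection.

\begin{remark}
The oddness of $f$ is what makes the two methods agree. Take $Q=\mathbb{R}$, $W=T^{\ast}Q$, $\hat{H}=(q^{2}+p^{2})/2$ and the non-simple Hamiltonian $H=p^{2}/2-qp$, so that $f=p^{2}+qp-q^{2}$. With $y=-q-2p$, the derivative of $\hat{H}$ is $-q^{2}-p^{2}$. But no feedback conserves $\hat{H}$, because along $p=0$ that derivative is always $-q^{2}$.
\end{remark}

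\subsection{The explicit prescriptions}\label{ep}

We finally recall the formulas by which the two methods are presented in \cite[Sections 3.4 and 5.2]{gsz}, and substitute them into our definitions.\footnote{Those formulas are written in \cite{gsz} with a tensor $\hat{\mathfrak{b}}$, which is introduced as $\frac{1}{2}(\cdot\,|\,\cdot)$ but is used as $(\cdot\,|\,\cdot)$ when paired with forces. We follow the latter use.} They presuppose at least one actuator, so let $W$ have positive rank.

Given a function $\nu$, let us call \emph{$\nu$-quotient} any (smooth) force that vanishes at $\alpha^{\bullet}$ and, outside $\hat{W}$, has the form
\begin{equation}
\alpha\longmapsto x(\alpha)-\frac{(x(\alpha)\,|\,\gamma)+\nu(\alpha)}{(\gamma\,|\,\gamma)}\,\gamma\label{quot}
\end{equation}
for some force $x$ with values in $W$.

The \emph{LCB prescription} takes a candidate with $f=0$ on $\hat{W}$, a function $\mu\geq0$, the force $z_{\perp}:=PF_{2}-F_{2}$ and a $(\mu-\pw(z_{\perp}))$-quotient $z_{\parallel}$. It returns $y:=z_{\parallel}-z_{\perp}-F$.

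The \emph{CH prescription} takes a candidate that solves \eqref{chang}, a function $\mu\geq0$ that vanishes on $\hat{W}$, and a $\mu$-quotient $z_{d}$. It returns $y:=z_{g}-F+z_{d}$, where $(z_{g}(\alpha)\,|\,\beta):=\mathfrak{Z}(\alpha,\alpha,\beta)$ and the tensor $\mathfrak{Z}$ is defined, for $\alpha_{i}\in T^{\ast}Q$, $\gamma_{i}\in W$ and $\sigma_{i}\in\hat{W}$, by
\begin{align*}
\mathfrak{Z}(\alpha_{1},\alpha_{2},\sigma_{1})&=\Upsilon(\alpha_{1},\alpha_{2},\sigma_{1}),\\
\mathfrak{Z}(\sigma_{1},\sigma_{2},\gamma_{1})&=-\Upsilon(\gamma_{1},\sigma_{2},\sigma_{1})-\Upsilon(\gamma_{1},\sigma_{1},\sigma_{2}),\\
\mathfrak{Z}(\gamma_{1},\sigma_{1},\gamma_{2})=\mathfrak{Z}(\sigma_{1},\gamma_{1},\gamma_{2})&=-\tfrac{1}{2}\,(\Upsilon+A)(\gamma_{1},\gamma_{2},\sigma_{1}),\\
\mathfrak{Z}(\gamma_{1},\gamma_{2},\gamma_{3})&=B(\gamma_{1},\gamma_{2},\gamma_{3}).
\end{align*}
Here $\Upsilon$ is the tensor, symmetric in its first two arguments, with $\Upsilon(\alpha,\alpha,\beta)=(F_{2}(\alpha)\,|\,\beta)$. The tensors $A$ and $B$ are chosen freely, provided that $A$ is antisymmetric and $B$ is symmetric in the first two arguments, and $B(\gamma,\gamma,\gamma)=0$.

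\begin{theorem}
Under the hypotheses of Theorem \ref{main}, with $W$ of positive rank, the outputs of either prescription for a candidate $\hat{H}$ and a function $\mu\geq0$ form the set $\mathcal{C}(-\mu-f)$. Hence both prescriptions give exactly the control laws that have a simple Lyapunov function at $\alpha^{\bullet}$.
\end{theorem}

\emph{Proof.} By Lemma \ref{parity} both prescriptions accept the same candidates, and by Theorem \ref{main} the set $\mathcal{C}(-\mu-f)$ is empty for the others. So assume \eqref{chang}.

The $\nu$-quotients form the set $\mathcal{C}(-\nu)$. Indeed, \eqref{quot} has values in $W$ and power $-\nu$, and both properties extend by continuity from the dense complement of $\hat{W}$. Conversely, \eqref{quot} returns $x$ whenever $x\in\mathcal{C}(-\nu)$. In particular, a $\mu$-quotient can exist only if $\mu$ vanishes on $\hat{W}$, so that requirement excludes nothing.

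In the LCB prescription, $F_{0}$ takes values in $W$, because $(F_{0}\,|\,\sigma)=f_{1}(\sigma)=0$ for $\sigma\in\hat{W}$. So $z_{\perp}+F=PF$ is a control law, with power $\pw(z_{\perp})+f$. By \eqref{shift}, the outputs form the set
\[
-PF+\mathcal{C}\bigl(\pw(z_{\perp})-\mu\bigr)=\mathcal{C}(-\mu-f).
\]

In the CH prescription, $z_{g}$ has degree $2$. The first line defining $\mathfrak{Z}$ says that $z_{g}-F_{2}$ takes values in $W$, and then so does $z_{g}-F$. For every $A$ and $B$,
\[
(z_{g}(\alpha)\,|\,\alpha)=\Upsilon(\alpha,\alpha,\sigma)-2\Upsilon(\gamma,\sigma,\sigma)-\Upsilon(\gamma,\gamma,\sigma)=\Upsilon(\sigma,\sigma,\sigma)=f_{3}(\sigma)=0.
\]
Thus $z_{g}$ satisfies \eqref{gyro}, and by \eqref{key} the outputs form the set $\mathcal{C}(-\mu-f)$. The last assertion follows from Remark \ref{max}.\ \ \ $\square$

\end{document}
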